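# Instance-Optimal Regret and the Price of Continual Release in Private Decision-Theoretic Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Wang (2025) introduced the *deterministic setting* of $\varepsilon$-differentially private online learning with $K$ actions, and proved that its worst-case regret is $\Theta(\log K/\varepsilon)$. We determine how far this bound can be lowered on each instance. For sorted gaps $\Delta_j$, the optimal regret is $\Theta\big(\frac1\varepsilon\sum_j\Delta_j/j\big)$. We also find its exact leading constant whenever this sum is large compared with the mean gap. One learner attains both results.

The main step is a lower bound that charges a private learner separately for every distinct good action it plays. It implies that, on i.i.d. data, the worst-case cost of protecting the whole action sequence rather than each action alone is a factor of exactly $e$ in regret. It also shows that the factor $4$ lost by dyadic epochs in anytime accuracy is unavoidable. Finally, instance optimality on deterministic losses forces an extra $\Theta(\log(1/\Delta_{\min})/\varepsilon)$ in the stochastic setting.

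## 1 Introduction

In stochastic decision-theoretic online learning, a learner repeatedly picks one of $K$ actions and then sees an i.i.d. vector of losses. Hu and Mehta (2024) asked for the optimal regret under pure differential privacy (DP). Wu and Wang (2025) proved the horizon-free bound $O\big(\frac{\log K}{\Delta_{\min}}+\frac{\log^2K}{\varepsilon}\big)$. Cesari and Colomboni (2026) removed the extra logarithm, matching the lower bound of Hu et al. (2021).

To separate privacy from sampling error, Wu and Wang also studied losses that are the same in every round. There they obtained the worst-case rate $\Theta(\log K/\varepsilon)$.

These results leave two questions open. First, is $\log K/\varepsilon$ the cost of privacy on a given instance? Second, all the algorithms above use each dyadic epoch for one selection and then discard its data. Could a learner do better by reusing data, or by refining its earlier selections?

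We answer both. In the deterministic setting, producing one of the best $m$ actions takes about $\log(K/m)/\varepsilon$ rounds. We prove that these costs *add up* over the distinct actions played, for every private learner. The optimal regret is therefore the value of a scheduling problem, and we give a learner that attains it.

*Table 1: Previous and new results.*

| Question | Previously | This work |
|---|---|---|
| Regret on a given deterministic instance | $O(\frac{\log K}{\varepsilon})$, tight in the worst case | $\Theta(\frac1\varepsilon\sum_j\frac{\Delta_j}{j})$, and the leading constant |
| Price of continual release in regret | at most $4$ | exactly $e$ |
| Price in anytime accuracy | at most $4$ | exactly $4$ |
| Stochastic regret of learners that are optimal on each deterministic instance | not studied | $\Theta(\frac{\log K}{\Delta_{\min}}+\frac{\log(K/\Delta_{\min})}{\varepsilon})$ |

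**Organization.** Section 2 gives the setting and earlier work. Section 3 solves the deterministic setting. Section 4 derives the constants $e$ and $4$. Section 5 returns to the stochastic setting. The appendix holds the remaining proofs.

## 2 Preliminaries

### 2.1 Problem setting

Throughout, $K\ge2$, $0<\varepsilon\le1$, logarithms are natural, and $O(\cdot)$ hides universal constants.

An *instance* $\mathcal P$ is a distribution on $[0,1]^K$ with a unique action of smallest mean. It is *deterministic* if it is a point mass. Sort the actions by mean, breaking ties in a fixed way, and let $\operatorname{rank}(a)$ be the position of action $a$. The sorted gaps to the best mean are $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$, and $\Delta_{\min}=\Delta_2$.

In round $t$ a learner $\mathcal M$ picks $I_t\in[K]$ and then observes a fresh vector $\ell^{(t)}\sim\mathcal P$. We study the supremum of its pseudoregret over all horizons,
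$$R(\mathcal M,\mathcal P)=\sum_{t\ge1}\mathbb E[\Delta_{\operatorname{rank}(I_t)}].$$

**Definition 1.** A learner is *$\varepsilon$-DP* if, for every $t$ and every loss sequence, replacing one loss vector changes the probability of each value of $(I_1,\dots,I_t)$ by a factor of at most $e^\varepsilon$. It is *marginally $\varepsilon$-DP* if this holds for each $I_t$ alone.

A marginally private learner is just a sequence of private batch algorithms, one for each sample size.

Let $\bar R(\mathcal M,\mathcal P)$ be the average of $R$ over a uniformly random relabeling of the actions, with each action keeping its rank. Let $\mathrm{OPT}(\mathcal P)$ be the infimum of $\bar R$ over $\varepsilon$-DP learners, and $\mathrm{OPT}_{\rm marg}(\mathcal P)$ the infimum over marginally $\varepsilon$-DP learners. These benchmarks allow the learner to know everything except the labels.

### 2.2 Best existing results

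**Theorem 1 (Best existing results).**

(a) *(Wu and Wang, 2025.) The minimax regret over deterministic instances is $\Theta(\log K/\varepsilon)$.*

(b) *(Cesari and Colomboni, 2026, Theorem 1.) Some $\varepsilon$-DP learner has $R\le1000\big(\frac{\log K}{\Delta_{\min}}+\frac{\log K}{\varepsilon}\big)$ on every instance.*

The softmax learners behind these bounds have regret at least $2\log K/\varepsilon$ on *every* deterministic instance. Indeed, their expected gap in round $t$ is at least $\phi(\varepsilon(t-1)/2)$, where $\phi(y)=-\frac{d}{dy}\log\sum_je^{-y\Delta_j}$ is decreasing and has integral $\log K$ over $[0,\infty)$.

### 2.3 Related work

Jain et al. (2023) separate continual from batch release on worst-case streams. For i.i.d. data, doubling limits the loss to a constant. For example, the random-prefix reduction of Cesari and Colomboni loses a factor $4$. In Bernoulli bandits, Azize et al. (2025) reach the optimal asymptotic constant without forgetting old data, which contrasts with our results.

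Our lower bound starts from group privacy, as do packing arguments (Hardt and Talwar, 2010), max-information bounds (Dwork et al., 2015), and the proof of Wu and Wang. Their proof uses only marginal privacy.

The constants $4$ and $e$, and the geometric schedules attaining them, are classical in contract scheduling (Russell and Zilberstein, 1991) and online bidding (Chrobak et al., 2008). In those problems, paying for each attempt from scratch is a rule of the model. Here we derive it from privacy.

Our algorithms borrow random candidate lists (Beimel et al., 2013), the transmission of a rejection-sampling index (Harsha et al., 2010), and rewinding after errors (Schulman, 1992).

## 3 Main Result for the Deterministic Setting

### 3.1 The optimal regret on every instance

**Schedules.** Let $d_m=\frac1m\sum_{j\le m}\Delta_j$, and let $d=d_K$ be the mean gap. A *schedule* is a sequence of integers $K=m_0>m_1>\dots>m_s=1$. Put $x_i=\log(K/m_i)$ and $S_i=x_1+\dots+x_i$. Its cost is
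$$\sum_{i=1}^s d_{m_{i-1}}x_i=\sum_{i=1}^s(d_{m_{i-1}}-d_{m_i})S_i.\tag{1}$$
The weights on the right are nonnegative and sum to $d$. Informally, one plays a random action among the best $m_{i-1}$ while spending $x_i/\varepsilon$ rounds to find one among the best $m_i$. Let $V$ be the minimum cost of a schedule.

**A simpler quantity.** With $g(x)=\Delta_{\lceil Ke^{-x}\rceil}$, define
$$H=\sum_{j=2}^K\Delta_j\log\frac j{j-1}=\sum_{m<K}(\Delta_{m+1}-\Delta_m)\log\frac Km=\int_0^\infty g(x)\,dx.$$
Then $\sum_j\Delta_j/j\le H\le2\sum_j\Delta_j/j$. Similarly,
$$d=\sum_{m<K}(\Delta_{m+1}-\Delta_m)\Big(1-\frac mK\Big)=\int_0^\infty g(x)e^{-x}dx\le H.$$
Error terms will involve the increasing concave function $\psi(u)=\sqrt{u+4}\,\log(u+4)$.

**Theorem 2 (Main result: the optimal regret on every instance).**

(a) *For every instance, deterministic or not, and every $\varepsilon$-DP learner,*
$$\varepsilon\bar R\ge\max\{H/2,\ V-3d\,\psi(V/d)\}.$$

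(b) *Algorithm 1 below is $\varepsilon$-DP and is given only $K$ and $\varepsilon$. On every deterministic instance,*
$$\varepsilon R\le V+O(d\,\psi(V/d)).$$

(c) *$V\le eH$.*

*Hence, on deterministic instances, both $\mathrm{OPT}$ and the regret of Algorithm 1 are $\Theta\big(\frac1\varepsilon\sum_j\Delta_j/j\big)$. Both equal $(1+o(1))V/\varepsilon$ as $H/d\to\infty$, uniformly in $\varepsilon$.*

The conclusions follow from $\psi(u)=O(1+u)$. This gives $H/2\le\varepsilon\,\mathrm{OPT}=O(V+d)=O(H)$. In particular, $H/d\to\infty$ forces $V/d\to\infty$.

**Remark 1.** For equally spaced gaps $\Delta_j=(j-1)/K$, the optimal regret is $\Theta(1/\varepsilon)$. Thus the whole factor $\log K$ in Theorem 1(a) can disappear. By part (a), no other loss distribution with the same gaps allows a further improvement beyond constants.

### 3.2 Proof of the lower bound

**A lemma that charges every distinct action.** For a set $\mathcal T$ of rounds, let
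$$W(\mathcal T)=\sum_{a\in\{I_\tau:\ \tau\in\mathcal T\}}\log\frac K{\operatorname{rank}(a)}.$$
Each action is counted once, however often it is played.

**Lemma 1.** *Relabel any instance uniformly at random. For every $\varepsilon$-DP learner, $\mathcal T\subseteq[t]$ and $\theta\in(0,1)$,*
$$\mathbb E\,e^{\theta W(\mathcal T)}\le e^{\varepsilon t}(1-\theta)^{-|\mathcal T|}.$$

*Proof.* By group privacy, the law of $(I_1,\dots,I_t)$ on any input is at most $e^{\varepsilon t}$ times its law on all-zero losses. Under the latter law, the actions are independent of the relabeling. If $k$ distinct actions are played in $\mathcal T$, their ranks are then a uniform sample from $[K]$ without replacement. By Maclaurin's inequality, the conditional expectation of $e^{\theta W}$ is at most
$$\Big(\frac1K\sum_{j=1}^K(K/j)^\theta\Big)^k\le\Big(\int_0^1z^{-\theta}dz\Big)^k\le(1-\theta)^{-|\mathcal T|}.\qquad\square$$

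*Proof of Theorem 2(a).* Assume $\bar R<\infty$. Let
$$u=V/d,\qquad\eta=(u+4)^{-1/2},\qquad\theta=1-\eta,\qquad n=\Big\lceil\frac{\log(2/\eta)}{\eta\varepsilon}\Big\rceil.$$
Fix an offset $h\in[n]$ and monitor the rounds $t_k=h+(k-1)n$, $k\ge1$. Put $W_k=W(\{t_1,\dots,t_k\})$. Lemma 1 gives
$$\mathbb Ee^{\theta W_k}\le e^{\varepsilon kn}\eta^{-k}\le2^{-k}e^{(1+\eta)\varepsilon kn}.$$
So $Z=\sup_{k\ge1}\{\theta W_k-(1+\eta)\varepsilon kn\}$ satisfies $\mathbb Ee^Z\le1$, and therefore $\mathbb EZ\le0$.

Starting from $m_0=K$, list the successive strict record minima $m_1>m_2>\cdots$ of the monitored ranks. Since $\bar R<\infty$, they reach $1$ almost surely, and so form a schedule. Suppose $m_i$ first appears at $t_{k_i}$. Different records are different actions, so $S_i\le W_{k_i}$. Hence
$$k_i\ge\frac{\theta S_i-Z}{(1+\eta)\varepsilon n}.$$
While the current record is $m$, the monitored gap is at least $\Delta_m\ge d_m$. By (1),
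$$\sum_{k\ge1}\Delta_{\operatorname{rank}(I_{t_k})}\ge\sum_i(d_{m_{i-1}}-d_{m_i})(k_i-1)\ge\frac{\theta V-dZ}{(1+\eta)\varepsilon n}-d.$$
Take expectations and add over the $n$ offsets:
$$\varepsilon\bar R\ge(1-2\eta)V-\varepsilon nd\ge V-d\big(2\sqrt{u+4}+\psi(u)+1\big)\ge V-3d\,\psi(u).$$

The other bound needs only marginal privacy. Comparing with all-zero losses gives, for every $t\ge0$,
$$e^{-\varepsilon t}/K\le\mathbb P[\operatorname{rank}(I_{t+1})=j]\le e^{\varepsilon t}/K.\tag{2}$$
The left inequality gives $\varepsilon\bar R\ge d$. The right one gives
$$\varepsilon\sum_{t\ge1}\mathbb P[\operatorname{rank}(I_t)>m]\ge\int_0^{\log(K/m)}\Big(1-\frac mKe^x\Big)dx=\log\frac Km-\Big(1-\frac mK\Big).$$
Multiplying by $\Delta_{m+1}-\Delta_m$ and summing yields
$$\varepsilon\bar R\ge\max\{d,\ H-d\}\ge H/2.\qquad\square\tag{3}$$

### 3.3 Proof of the upper bound

**Unanimous votes as a channel.** The exponential mechanism needs about $2\log M/\varepsilon$ unanimous votes to select among $M$ messages. Matching the lower bound requires removing the factor $2$. Appendix A proves the following.

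**Lemma 2.** *Let $0<\beta\le1/6$ and $\varepsilon n\ge\log M+4\log(e/\beta)$. There are an $\varepsilon$-DP mechanism $[M]^n\to[M]$ and a number $\gamma\le3\beta$ such that, on each input $(v,\dots,v)$, the output has law $(1-\gamma)\delta_v+\gamma\,\mathrm{Unif}[M]$.*

**Encoding a schedule.** Call a schedule *halving* if $m_i\le m_{i-1}/2$ for all $i$. Appendix B proves the next lemma, together with Theorem 2(c).

**Lemma 3.** *The minimum cost $V'$ of a halving schedule is at most $V+O(d\sqrt{V/d+4})$.*

Draw independent uniform actions $A_{i,n}$ for $i\ge0$ and $n\ge1$. Any vector $\ell\in[0,1]^K$ determines a ranking, a gap vector, and a cheapest halving schedule, with ties broken by fixed rules. Extend that schedule by $m_i=1$ for $i>s$, and set
$$N_i=\min\{n:\ A_{i,n}\text{ is among the best }m_i\text{ actions of }\ell\}.$$
Let $w(\ell)$ be the concatenation of the codewords of $N_1,N_2,\dots$ in the prefix-free $\delta$-code of Elias (1975). The codeword of $N$ has at most $\log_2N+2\log_2(1+\log_2N)+1$ bits.

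To *decode* a finite string, parse as many complete codewords as possible. If there are $i\ge1$ of them and the last encodes $n$, return $A_{i,n}$. If there are none, return $A_{0,1}$.

> **Algorithm 1.** Let $v_0$ be the empty string. For epochs $r=1,2,\dots$:
>
> 1. Set $M_r=r2^r$, $\beta_r=1/(6r^3)$ and $n_r=\lceil(\log M_r+4\log(e/\beta_r))/\varepsilon\rceil$.
> 2. Play the decoding of $v_{r-1}$ for $n_r$ rounds.
> 3. Turn each loss vector $\ell$ of this epoch into a vote $(p,y)\in\{0,\dots,r-1\}\times\{0,1\}^r$. Here $v_p$ is the first longest string among $v_0,\dots,v_{r-1}$ that is a prefix of $w(\ell)$, and $y$ consists of the next $r$ bits of $w(\ell)$.
> 4. Apply Lemma 2 to the votes. If it outputs $(p,y)$, let $v_r$ be $v_p$ followed by $y$.

*Proof of Theorem 2(b).* Given the array and the earlier outputs, a loss vector affects only one vote in one epoch. So the sequence $(v_r)$ is $\varepsilon$-DP, and so are the actions.

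On a deterministic instance all votes in an epoch agree. Realize Lemma 2 with independent coins: epoch $r$ *fails* with probability $\gamma_r\le1/(2r^3)$ and outputs a uniform message, and otherwise outputs the vote. Regard epoch $0$ as successful. Let $F$ be the sum of the indices of the failed epochs, so $\mathbb EF<1$. By induction, if epoch $r$ succeeds, then $v_r$ is a prefix of $w(\ell)$ of length at least $r(r+1)/2-F$.

Condition on these coins, the uniform messages, and all indicators $\mathbf 1\{\operatorname{rank}(A_{i,n})\le m_i\}$. This fixes which array position is played in each epoch. Each entry of row $i\ge1$ is now uniform on the best $m_i$ actions or on their complement. As $m_i\le K/2$, its expected gap is at most $2d$. The epochs that follow a failure therefore cost at most
$$\sum_r2d\,\gamma_rn_{r+1}=O(d/\varepsilon).$$

Let $L_i$ be the total length of the first $i$ codewords. The entry $A_{i,N_i}$ has conditional expected gap $d_{m_i}$. After a successful epoch $r$, the conditional expected gap is thus
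$$\sum_{i\le s:\ L_i>|v_r|}(d_{m_{i-1}}-d_{m_i}).$$
Consequently,
$$R\le O(d/\varepsilon)+\sum_{i=1}^s(d_{m_{i-1}}-d_{m_i})\,\mathbb E\,\tau(L_i+F),\qquad\tau(L)=\sum_{r\ge0:\ r(r+1)/2<L}n_{r+1}.$$
We have $\varepsilon n_r=r\log2+O(\log(r+1))$, and every $r$ in the last sum is at most $\sqrt{2L}$. Hence $\varepsilon\tau(L)\le L\log2+O(\psi(L))$.

Next, $\mathbb EN_i=K/m_i$, and halving gives $i=O(\sqrt{S_i})$. Jensen's inequality for the code lengths yields
$$\mathbb EL_i\cdot\log2\le S_i+O(i\log(S_i+4))=S_i+O(\psi(S_i)).$$
By concavity of $\psi$, it follows that $\varepsilon\,\mathbb E\tau(L_i+F)\le S_i+O(\psi(S_i))$. Applying concavity once more, with the weights in (1), gives $\varepsilon R\le V'+O(d\,\psi(V'/d))$. Lemma 3 finishes the proof. $\square$

## 4 Optimal Constants for Continual Release

### 4.1 The factor $e$ in regret

**Theorem 3 (Main result 2: continual release costs exactly $e$).**

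(a) *Every marginally $\varepsilon$-DP learner can be converted into an $\varepsilon$-DP learner whose regret is at most $e$ times as large on every instance.*

(b) *On deterministic instances, $H-d\le\varepsilon\,\mathrm{OPT}_{\rm marg}\le H+O(d\log(H/d+4))$.*

(c) *On the deterministic instance with best loss $0$ and $\Delta_j=1/\log(eK/j)$ for $j\ge2$, as $K\to\infty$,*
$$\mathrm{OPT}_{\rm marg}=(1+o(1))\frac{\log\log K}\varepsilon,\qquad\mathrm{OPT}=(e+o(1))\frac{\log\log K}\varepsilon.$$

*In particular, $\sup_{K,\mathcal P}\mathrm{OPT}/\mathrm{OPT}_{\rm marg}=e$ for every $\varepsilon\in(0,1]$.*

*Proof.* Part (b) is proved in Appendix C.

(a) Let $\mathcal A_n$ be the given learner's rule on $n$ samples, and let $\rho(n)$ be its expected gap. Draw $U$ uniformly from $[0,1)$, and use epochs of lengths $n_i=\lfloor e^{i+U}\rfloor$, $i\ge0$. In epoch $0$ play $\mathcal A_0$. In epoch $i+1$ play the output of $\mathcal A_{n_i}$ on the data of epoch $i$. Each sample is used once, so this learner is $\varepsilon$-DP. Its regret is at most
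$$(e-1)\rho(0)+e\int_0^\infty e^z\rho(\lfloor e^z\rfloor)\,dz\le e\sum_{n\ge0}\rho(n).$$

(c) Here $g(x)\le\min\{1,1/x\}$, and $g$ vanishes beyond $\log K$. So $H\le1+\log\log K$ for $K\ge3$.

The average of $\log(m/j)$ over $2\le j\le m$ is at most $1$. Jensen's inequality therefore gives
$$d_m\ge\frac{1-1/m}{2+\log(K/m)}.$$
Take any schedule, and put $y_i=2+x_i$ and $b=\log\log K$. For large $K$, a step with $y_i\ge b$ and $m_{i-1}\ge b$ costs
$$d_{m_{i-1}}x_i\ge\Big(1-\frac3b\Big)\frac{y_i}{y_{i-1}}\ge\Big(1-\frac3b\Big)e\log\frac{y_i}{y_{i-1}},$$
since $z\ge e\log z$. The intervals $[y_{i-1},y_i]$ of these steps cover $[b,\,2+\log(K/b)]$. Thus $V\ge(e-o(1))\log\log K$.

Together with $V\le eH$, this gives $H\sim\log\log K$ and $V\sim e\log\log K$. Since $d\le1$, part (b) and Theorem 2 complete the proof. $\square$

**Remark 2.** The conversion in (a) works for any i.i.d. full-information problem with nonnegative per-round regret. Part (c) shows that no general batch-to-online conversion under pure DP has a better constant, even if it reuses data and is tailored to the problem.

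### 4.2 The factor $4$ in anytime accuracy

Fix $\varepsilon$, and for each $K$ take a randomly relabeled deterministic instance with distinct losses. A sequence of learners has *speed* $c>0$ if, for every $a\in(0,1)$,
$$\mathbb P[\operatorname{rank}(I_t)\le Ke^{-c\varepsilon t}]\to1\qquad(K\to\infty),$$
uniformly over all $t$ with $a\log K\le c\varepsilon t\le\log K$.

**Theorem 4 (Dyadic epochs are optimal).** *The supremum of achievable speeds is $1$ for marginally $\varepsilon$-DP learners and $1/4$ for $\varepsilon$-DP learners. Every speed below $1/4$ is achieved by making one selection from each dyadic epoch and discarding its data.*

At the end of a dyadic epoch, the action being played rests on only a quarter of the samples seen so far. Theorem 4 shows that no private learner can guarantee a larger effective fraction at all times. The proof is in Appendix D.

## 5 The Cost in the Original Stochastic Setting

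One might hope to combine Theorem 2 with Theorem 1(b) in a single learner. This is impossible.

**Theorem 5 (Optimal trade-off between the two settings).**

(a) *Let $0<\Delta\le1/2$. Suppose an $\varepsilon$-DP learner has $R\le CH/\varepsilon$ on all deterministic instances. Then on some instance with independent coordinates and $\Delta_{\min}=\Delta$,*
$$R\ge\frac1{8\varepsilon}\log\frac{K-1}{8eC\Delta\log K}.$$

(b) *Some $\varepsilon$-DP learner has $R=O(H/\varepsilon)$ on all deterministic instances and, on all instances,*
$$R=O\Big(\frac{\log K}{\Delta_{\min}}+\frac{\log(K/\Delta_{\min})}\varepsilon\Big).$$

*Proof.* Part (b) is proved in Appendix E. For (a), let $\mathcal D$ be the point mass at $(\frac12,\frac12+\Delta,\dots,\frac12+\Delta)$, for which $H=\Delta\log K$. Put $\kappa=C\Delta\log K/(K-1)$. Some action $j\ne1$ satisfies
$$\Delta\sum_t\mathbb P_{\mathcal D}[I_t=j]\le\kappa/\varepsilon.$$

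Obtain $\mathcal P$ by replacing the loss of $j$ with $0$ with probability $p=4\Delta/(1+2\Delta)$. Now $j$ has mean $\frac12-\Delta$, so it is optimal and $\Delta_{\min}=\Delta$. Apply group privacy to the binomial number of replaced vectors:
$$\mathbb P_{\mathcal P}[I_t=j]\le(1+p(e^\varepsilon-1))^{t-1}\,\mathbb P_{\mathcal D}[I_t=j]\le e^{8\varepsilon\Delta(t-1)}\,\mathbb P_{\mathcal D}[I_t=j].$$
Let $z=\log(1/(8\kappa))$. The claim is trivial if $z\le1$. Otherwise, the first $\lceil z/(8\varepsilon\Delta)\rceil$ rounds cost at least
$$\frac z{8\varepsilon}-\frac{e^z\kappa}\varepsilon=\frac{z-1}{8\varepsilon}.\qquad\square$$

**Remark 3.** Combine (a) with the $\Omega\big(\frac{\log K}{\Delta_{\min}}+\frac{\log K}\varepsilon\big)$ worst-case lower bound of Hu et al. (2021). This shows that (b) is optimal up to a factor depending on $C$. For fixed $K$ and $\Delta=\varepsilon\to0$, every such learner has regret $\Omega(\frac1\varepsilon\log\frac1\varepsilon)$. It therefore cannot retain even the stochastic bound of Wu and Wang, which is $O(1/\varepsilon)$ there.

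## 6 Conclusion

We determined the optimal regret of every deterministic instance up to constants, and its leading constant when $H/d\to\infty$. The same lower bound gives the exact worst-case price of continual release on i.i.d. data. We have not determined the leading constant when $H/d$ stays bounded, as it does for fixed $K$.

## A Proof of Lemma 2

Let $k=\lceil\log(1/\beta)/\varepsilon\rceil$, so that $n\ge4k+\log M/\varepsilon$. Define
$$f(c)=\frac{1-\beta}{1+e^{\varepsilon(n-k-\max\{c,2k\})}}.$$
Note that $Mf(0)\le Me^{\varepsilon(3k-n)}\le\beta$. If message $v$ has $c_v$ votes, output it with probability $f(c_v)$. Output $\bot$ with the remaining probability $1-\sigma$, where $\sigma=\sum_vf(c_v)$.

Changing one vote changes each $f(c_v)$ by a factor of at most $e^\varepsilon$. It remains to show that $1-\sigma$ is nonnegative and has the same property. Let $c^*=\max_vc_v$. Since $c^*$ changes by at most one, any two neighboring inputs fall in a common case below.

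*Case $c^*\le n-2k$.* Convexity gives $e^{\varepsilon c_v}-1\le\frac{c_v}{n-2k}e^{\varepsilon(n-2k)}$. Hence
$$\sigma\le e^{-\varepsilon(n-k)}\sum_v\big(e^{2\varepsilon k}+e^{\varepsilon c_v}-1\big)\le\beta+\frac n{n-2k}\beta\le3\beta\le\frac12.$$
For neighboring values $\sigma'\le\sigma\le1/2$, we have $(1-\sigma')/(1-\sigma)\le\sigma/\sigma'\le e^\varepsilon$.

*Case $c^*\ge n-2k$.* All other counts are at most $2k$, so
$$1-\sigma=\frac{1-\beta}{1+e^{\varepsilon(c^*-n+k)}}+\big(\beta-(M-1)f(0)\big).$$
The first term changes by a factor of at most $e^\varepsilon$. The second is a nonnegative constant.

Finally, replace $\bot$ by a uniform message. On a unanimous input, the output law is the stated mixture with $\gamma=1-f(n)+f(0)$. Since $f(n)\ge(1-\beta)^2$, we have $\gamma\le3\beta$. $\square$

## B Proofs of Lemma 3 and Theorem 2(c)

*Proof of Lemma 3.* Take an optimal schedule. Let $m'_0=K$, and for $i\ge1$ let $m'_i$ be the largest power of two not exceeding $\min\{m_i,K/2\}$. Then $m_i/4\le m'_i\le m_i$. Keep the indices with $m'_i<m'_{i-1}$. They define a halving schedule of cost at most
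$$V+\log4\sum_{i\text{ kept}}d_{m_{i-1}}.$$
Let $a=\sqrt{V/d+4}$. The indices with $x_i\ge a$ contribute at most $V/a\le da$ to the sum. The kept indices with $x_i<a$ give distinct powers of two in $[Ke^{-a}/4,K/2]$. There are $O(a)$ of these, and each contributes at most $d$. $\square$

*Proof of Theorem 2(c).* Let $U$ be uniform on $[0,1)$. For $i\ge1$ set $y_i=e^{i-1+U}$ and $m_i=\lceil Ke^{-y_i}\rceil$. After deleting repetitions, this is a schedule of cost at most $d\,y_1+\sum_{i\ge1}g(y_i)y_{i+1}$. The expectation of this bound is $(e-1)d+e\int_1^\infty g$. Since $g$ is nonincreasing, $d=\int_0^\infty g(x)e^{-x}dx\le\int_0^1g$. Thus $V\le eH$. $\square$

## C Proof of Theorem 3(b)

The lower bound is (3). For the upper bound, define a batch rule $\mathcal B_n$ on $n\ge0$ samples. Set
$$x=\varepsilon n,\qquad\beta=\frac1{6(1+x)^2},\qquad M_n=\max\{1,\lfloor e^x(\beta/e)^4\rfloor\}.$$
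Then $M_n\ge c_0e^x(1+x)^{-8}$ for a universal $c_0>0$. Draw $M_n$ independent uniform actions. Each sample votes for the first index of a best-ranked one, and Lemma 2 selects an index. If $M_n=1$, no vote is needed.

This rule is $\varepsilon$-DP. On a deterministic instance it returns a uniform action with some probability at most $(1+x)^{-2}$, and otherwise the best of $M_n$ uniform actions. Playing $\mathcal B_{t-1}$ in round $t$ therefore gives
$$\varepsilon R\le2d+\sum_{m<K}(\Delta_{m+1}-\Delta_m)\Big(1-\frac mK\Big)\,\varepsilon\sum_{n\ge0}e^{-(M_n-1)m/K}.$$

Let $y_m=\log(K/m)$ and $x_0=y_m+C_0\log(y_m+4)$, with $C_0$ a large universal constant. For $x\ge x_0$ we have $M_nm/K\ge e^{(x-x_0)/2}$. So $\varepsilon$ times the inner sum is at most $x_0+O(1)$.

The weights $(\Delta_{m+1}-\Delta_m)(1-m/K)$ sum to $d$, and the weighted sum of the $y_m$ is at most $H$. Jensen's inequality gives $\varepsilon R\le H+O(d\log(H/d+4))$. $\square$

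## D Proof of Theorem 4

*Achievability.* If $c\varepsilon t\le\log K$, the output of $\mathcal B_n$ has rank above $Ke^{-c\varepsilon t}$ with probability at most
$$(1+\varepsilon n)^{-2}+\exp(-M_ne^{-c\varepsilon t}/2).$$
Taking $n=t-1$ gives every speed $c<1$ under marginal privacy. By (2), no speed above $1$ is possible.

For $2^r\le t<2^{r+1}$ with $r\ge1$, play the output of $\mathcal B_{2^{r-1}}$ on the preceding dyadic epoch. This learner is $\varepsilon$-DP. Since $2^{r-1}>t/4$, it has every speed $c<1/4$.

*Impossibility.* Suppose $\varepsilon$-DP learners have speed $c>1/4$. Choose $\lambda>1$ with $\rho=\lambda^3/c<4$. Fix an integer $N$, and let
$$t_k=\lfloor\lambda^{k-N}\log K/(c\varepsilon)\rfloor,\qquad0\le k\le N.$$
For large $K$ we have $t_{k+1}\le\lambda^2t_k$.

Apply Lemma 1 with a fixed $\theta\in(1/\lambda,1)$, Markov's inequality, and the speed assumption. With probability tending to one, for all $k\le N$,
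$$W(\{t_0,\dots,t_k\})\le\lambda\varepsilon t_k,\qquad X_k:=\log\frac K{\operatorname{rank}(I_{t_k})}\ge c\varepsilon t_k.$$

Fix such an outcome. Let $x_1=X_0<x_2<\dots<x_s$ be the record values of $(X_k)$, and put $S_i=x_1+\dots+x_i$ and $S_0=0$. If $x_{i+1}$ first occurs at index $k$, then
$$S_{i+1}\le\lambda\varepsilon t_k\le\lambda^3\varepsilon t_{k-1}\le\rho X_{k-1}\le\rho(S_i-S_{i-1}).$$
The ratios $q_i=S_{i+1}/S_i\ge1$ thus satisfy $q_1\le\rho$ and
$$q_i\le\rho(1-1/q_{i-1})\le(\rho/4)\,q_{i-1}.$$
Since $\rho<4$, both $s$ and $S_s/S_1=\prod_iq_i$ are bounded in terms of $\rho$ alone. But $S_s/S_1\ge ct_N/(\lambda t_0)$, which tends to $c\lambda^{N-1}$. For large $N$ this is a contradiction. $\square$

## E Proof of Theorem 5(b)

**The learner.** Use epochs of lengths $n_r=2^r\lceil100\log K/\varepsilon\rceil$, $r\ge0$. Run four procedures on the observed stream, each with privacy budget $\varepsilon/4$.

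1. Run Algorithm 1.
2. Run the learner $\mathcal S$ of Theorem 1(b).
3. After epoch $r$, draw $J_r$ with $\mathbb P[J_r=j]\propto e^{\varepsilon c_j/8}$. Here $c_j$ counts the vectors of that epoch whose first minimal coordinate is $j$.
4. After epoch $r$, let $D_r$ be $n_r$ minus the largest multiplicity of a vector in that epoch. Raise an alarm if $D_r+\mathrm{Lap}(4/\varepsilon)>\theta_r$, where $\theta_r=\frac4\varepsilon\log(K^24^r)$.

Follow Algorithm 1 in epoch $0$. In epoch $r+1$, follow $\mathcal S$ if epoch $r$ raised an alarm, and otherwise play $J_r$. The counts $c_j$ and $D_r$ have sensitivity one and the epochs are disjoint. By composition, the learner is $\varepsilon$-DP.

Let $1-p$ be the largest mass of an atom of $\mathcal P$, with $p=1$ if there is none. If $p\le1/8$, let $a$ be the first minimal coordinate of that atom. The gap of $a$ is at most $p$. By Hoeffding's inequality, $c_a\ge3n_r/4$ except with probability $e^{-n_r/32}$. Hence
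$$\mathbb P[J_r\ne a]\le e^{-n_r/32}+Ke^{-\varepsilon n_r/16}\le2K^{-2}4^{-r}.\tag{4}$$

**Deterministic instances.** Here $p=0$, action $a$ is optimal, and an alarm has probability at most $K^{-2}4^{-r}$. Epoch $0$ costs $O(H/\varepsilon)$. By (4), the later epochs cost $O(n_0\Delta_K/K^2)$. This is $O(d/\varepsilon)$ because $\Delta_K\le Kd$. Since $d\le H\le\log K$, both claimed bounds hold.

**Other instances.** Now $p>0$. Epoch $0$ and the rounds that follow $\mathcal S$ cost $O\big(\frac{\log K}{\Delta_{\min}}+\frac{\log K}\varepsilon\big)$ in total. We next count the remaining rounds.

Split epoch $r$ into disjoint pairs. Each pair is unequal with probability at least $p$, and $D_r$ is at least the number of unequal pairs. A Chernoff bound gives $\mathbb P[D_r<pn_r/8]\le e^{-pn_r/32}$.

If $pn_r\ge16\theta_r$, the probability of no alarm is therefore at most $2e^{-\varepsilon pn_r/64}$. If $pn_r<16\theta_r$, then $2^r\le2(1+r)/p$. In that case $r=O(\log(2/p))$, and so $n_r=O\big(\frac{\log(K/p)}{\varepsilon p}\big)$. Summing over the geometrically growing epochs, the expected number of rounds in which the learner follows some $J_r$ is
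$$O\Big(\frac{\log(K/p)}{\varepsilon p}\Big).\tag{5}$$

If $p>1/8$, this is $O(\log K/\varepsilon)$ and we are done. Otherwise, by (4), those rounds with $J_r\ne a$ cost $O(n_0)$. Those with $J_r=a$ cost nothing if $a$ is optimal. If $a$ is not optimal, then $\Delta_{\min}\le p$, and each such round costs at most $p$. By (5), their total cost is $O(\log(K/\Delta_{\min})/\varepsilon)$. $\square$
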